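# How Much Exponential Smoothing Removes the Local Maxima of Off-Policy Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponential smoothing raises importance weights to a power $\beta$. At $\beta=1$ it is inverse propensity scoring (IPS), which can have exponentially many local maxima over linear softmax policies. As $\beta\to0$ it becomes a concave weighted log-likelihood. We locate the transition between the two.

For arbitrary features, no $\beta>0$ is safe. For $K$ actions with $d$-dimensional Gaussian features, $n$ uniformly logged samples, and arbitrary rewards in $[0,1]$ of mean at least $v$, the transition is sharp and occurs at

$$\beta_*=\min\Big\{\frac1{\Lambda(v)},\ \frac{\log(n/d)}{\log K}\Big\},$$

where $\Lambda$ is explicit and $\Lambda(v)\sim2\log(1/v)$ for small $v$. Below $\beta_*$, the parameters that the objective prefers to the logging policy form a convex set, on which its logarithm is strongly concave. Above $\beta_*$, this set can contain several strict local maxima. When only the second term is exceeded, it contains $\exp(d^{1-o(1)})$ of them, whatever the reward.

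---

Aouali (2026) studies two remedies for the weaknesses of IPS. Chapter 7 of that thesis replaces IPS by policy-weighted log-likelihood (PWLL) objectives, because they are concave. Chapter 8 keeps IPS and smooths its weights, choosing the exponent to balance bias and variance. The two are treated as alternatives, but one of the smoothed estimators, IPS-$\beta$, has IPS at one end of its range and PWLL at the other. This suggests a question that we have not seen asked:

> *How small must the smoothing exponent be for the local maxima to disappear?*

Our answer has four parts. **1)** For worst-case features, every positive exponent leaves a spurious local maximum. **2)** For Gaussian features, we find the exact threshold, with no structural assumption on the reward. **3)** We separate two causes of local maxima: one comes from the reward and persists with unlimited data, while the other comes from individual samples and disappears at $n\approx dK^\beta$. **4)** An exponent below the threshold can beat every PWLL objective by a polynomial factor in $1/v$.

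Section 1 gives the setting, Section 2 the results, and Section 3 the related work and proof ideas. Complete proofs are in the appendices.

## 1 Setting

The logged data are $n$ i.i.d. triples $(X_i,A_i,R_i)$. The context is $X_i\sim\nu$, the action is drawn from the uniform logging policy $\pi_0$ on $[K]$, and the reward $R_i\sim p(\cdot\mid X_i,A_i)$ lies in $[0,1]$. The value $V(\pi)$ is the expected reward under $\pi$. We optimize over linear softmax policies

$$\pi_\theta(a\mid x)\propto\exp\big(\theta^\top\phi(x,a)\big),\qquad\theta\in\mathbb R^d,$$

so $\theta=0$ is the logging policy. The IPS-$\beta$ objective (Aouali et al., 2023) is

$$F(\theta)=\frac1n\sum_{i=1}^nR_i\,w_i(\theta)^\beta,\qquad w_i(\theta)=K\pi_\theta(A_i\mid X_i).$$

**From IPS to PWLL.** Let $\bar R=F(0)$ be the average logged reward. Then $(F/\bar R)^{1/\beta}$ is a weighted power mean of the $w_i$. Hence $\bar R(F/\bar R)^{1/\beta}$ is nondecreasing in $\beta$ and equals the IPS estimate at $\beta=1$. As $\beta\to0$, it tends to an increasing function of $\sum_iR_i\log\pi_\theta(A_i\mid X_i)$, the PWLL objective of Liang and Vlassis (2022).

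Each exponent thus gives a lower bound on IPS, and larger exponents give tighter bounds. We want the largest one that is still easy to optimize. The other smoothed estimator, IPS-$\alpha$, plays no role here: under uniform logging it is a constant multiple of IPS.

**Benign landscapes.** An ascent method started at the logging policy stays in the *improving set*

$$\mathcal S=\{\theta\in\mathbb R^d:F(\theta)\ge F(0)\}.$$

We call the landscape *benign* if $\mathcal S$ is compact and contains exactly one stationary point. That point is then the global maximizer. No such guarantee is possible without an assumption on the features.

**Proposition 1 (Worst-case features).** *For every $\beta\in(0,1)$ there is a single-context problem with $K=3$, $d=1$ and $V(\pi_0)\ge1/3$ in which $\mathbb E[F]$ has a strict, non-global local maximum above $\mathbb E[F(0)]$.*

We therefore consider typical features, while keeping the reward arbitrary.

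**Assumption 1 (Gaussian features).** For $X\sim\nu$, the vectors $\phi(X,a)$, $a\in[K]$, are independent $\mathcal N(0,I_d)$.

**Assumption 2 (Scaling).** As $K\to\infty$,

$$\frac{\log d}{\log K}\to\delta\in(0,\infty),\qquad\frac{\log(n/d)}{\log K}\to\gamma\in(0,\infty).$$

The reward distribution may depend on all the features and may change with $K$. "With high probability" (w.h.p.) means with probability tending to one.

## 2 Analysis

### 2.1 Main Result

Let $\xi\sim\mathcal N(0,1)$. For $v\in(0,1]$, define $t_v\ge0$ by $\mathbb P(|\xi|\ge t_v)=v$, and set

$$\Lambda(v)=\mathbb E\big[\xi^2\,\big|\,|\xi|\ge t_v\big].$$

This function is continuous and strictly decreasing, with $\Lambda(1)=1$ and $\Lambda(v)\sim2\log(1/v)$ as $v\to0$.

**Theorem 1 (Critical smoothing).** *Under Assumptions 1 and 2, fix $v,\beta\in(0,1)$ and let $\beta_*=\min\{1/\Lambda(v),\gamma\}$.*

1. *If $\beta<\beta_*$, then for every reward distribution with $V(\pi_0)\ge v$, w.h.p. $\mathcal S$ is compact and convex and $\log F$ is strongly concave on it. Gradient ascent on $\log F$ from $\theta=0$, with a small constant step, converges linearly to the global maximizer.*
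2. *If $\beta>1/\Lambda(v)$, then for some reward distribution with $V(\pi_0)\ge v$, w.h.p. $\mathcal S$ contains two strict local maxima whose heights differ by at least a positive constant.*
3. *If $\gamma<\beta<1/\Lambda(v)$, then for every reward distribution with $V(\pi_0)\ge v$, w.h.p. $\mathcal S$ contains at least $\exp(c\,d/\log^3K)$ strict local maxima, for a constant $c>0$.*

*Thus the landscape is benign w.h.p. for all these reward distributions when $\beta<\beta_*$, and this fails when $\beta>\beta_*$.*

The first term of $\beta_*$ depends only on the value of the logging policy, for instance its click rate.

| $v$ | 0.5 | 0.1 | 0.01 | 0.001 |
|---|---|---|---|---|
| $1/\Lambda(v)$ | 0.54 | 0.23 | 0.12 | 0.08 |

The second term says that the largest possible smoothed weight, $K^\beta$, must stay below the number of samples per parameter, $n/d$.

### 2.2 Benefits of a Positive Exponent

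Let $\phi=\phi(X,A)$ be the feature of the logged action, and let $Z\sim\mathcal N(0,I_d)$. Define

$$\bar r(z)=\mathbb E[R\mid\phi=z],\qquad U(\mu)=\mathbb E[\bar r(Z+\mu)].$$

For bounded $\theta$ and large $K$, the log-weight approaches $\ell_\infty(\theta)=\theta^\top\phi-\|\theta\|^2/2$ (Appendix B). The limiting objective is therefore

$$f(\theta)=\mathbb E\big[Re^{\beta\ell_\infty(\theta)}\big]=U(\beta\theta)\,e^{-\kappa\|\beta\theta\|^2/2},\qquad\kappa=\frac1\beta-1.\tag{1}$$

Taking $\beta=1$ shows that $U(\theta)$ is the limiting value of $\pi_\theta$, and $U(0)=V(\pi_0)$. A PWLL objective with weights $g(R)\ge0$, not almost surely zero, has limit $\mathbb E[g(R)\ell_\infty(\theta)]$ up to an additive constant.

**Proposition 2 (Gain over PWLL).** *There is a family of binary rewards with $v=V(\pi_0)\to0$, and exponents $\beta<1/\Lambda(v)$, such that:*

- *the maximizer $\theta_*$ of $f$ satisfies $U(\theta_*)\ge v^{1/10}$;*
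- *the maximizer $\theta_g$ of every limiting PWLL objective satisfies $\sup_{s\in\mathbb R}U(s\theta_g)\le v^{1/4+o(1)}$.*

The supremum over $s$ means that tuning the temperature afterwards does not close the gap. Insisting on concavity can thus cost a polynomial factor in value compared with an objective that is still benign.

## 3 Discussion

### 3.1 Interpretation and Comparison to Related Work

**Estimation and optimization.** Powers of importance weights have been studied for their bias and variance (Korba and Portier, 2022; Aouali et al., 2023). In our model, unsmoothed IPS already has mean squared error $O(1/n)$ at each bounded $\theta$, uniformly in $K$. That criterion gives no reason to smooth, and it detects neither threshold in Theorem 1.

**Softmax landscapes.** Chen et al. (2019) and Aouali (2026, Chapter 7) give instances with exponentially many local maxima for objectives linear in the policy. Auer et al. (1996) did so earlier for single neurons. Part 3 of Theorem 1 needs no designed instance, since it holds for random features and every reward. The positive results of J. Mei et al. (2023) and Lin et al. (2025) concern $\beta=1$ in a single context, and require a linear score that ranks the actions as the reward does. Part 1 requires no relation between features and reward.

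**Power losses.** The interpolation by powers is familiar in statistics (Ferrari and Yang, 2010). Sypherd et al. (2022) analyze its local quasi-convexity for binary logistic models. We know of no earlier sharp threshold for large action spaces. The general landscape theory of S. Mei et al. (2018) uses the sub-Gaussian norm of the gradient. That norm is of order $K^\beta$ here, up to logarithms, so their bound asks for about $dK^{2\beta}$ samples. We obtain the order $dK^\beta$ and a matching converse.

**Gaussian blurring.** By (1), exponential smoothing acts as a Gaussian blur, so our first threshold is a worst-case analogue of the critical bandwidth of Silverman (1981). For compactly supported signals, a blur comparable to the support leaves a single maximum (Loog et al., 2001). Here the support is unbounded, and only the total mass $v$ is controlled.

### 3.2 Sketch of Proof

The curvature of $\log U$ is at most $\Lambda(U)-1$. This is an elementary, sharp form of known Hessian estimates for the heat equation (Han and Zhang, 2016). It makes $\log f$ locally concave on its improving set, but does not stop that set from having several components. We exclude this by comparing the reward, along each ray, with the indicator of two symmetric Gaussian tails. The comparison uses the sign-change argument from the theory of two-sided tests (Lehmann and Romano, 2005). The same two-tailed reward shows that $1/\Lambda(v)$ is exact.

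For $\beta<\gamma$, a variance-sensitive covering argument transfers this picture to $F$.

For $\beta>\gamma$, raising the probability of one logged action to nearly one gains about $K^\beta/n$ and costs only about $\log^2K/d$. We fit a random subset of samples in this way. A leave-one-out argument, in the style of El Karoui et al. (2013), shows that exactly these samples are fitted. Different subsets then give different local maxima.

## 4 Conclusion

IPS and PWLL are the endpoints of one family of objectives. With Gaussian features, the benign part of this family is an interval whose length we computed exactly, and it can contain much better objectives than PWLL.

The theorem is asymptotic. It assumes uniform logging and a shared parameter vector, and its constant is specific to Gaussian features. It says nothing about local maxima outside the improving set. The maxima built in part 3 lie close to the maximizer of $f$, so we do not claim that they are poor policies or that they trap gradient ascent. Finding the threshold for concentrated logging policies and for per-action parameters remains open.

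## Appendix A: The Limiting Objective

Throughout the appendices, $L=\log K$, and $\partial_u$ is the derivative in a unit direction $u$. Constants $c,C>0$ may change from line to line. They depend neither on $K$ nor on the reward distribution.

Differentiating the Gaussian density gives

$$\partial_u^kU(\mu)=\mathbb E\big[\bar r(Z+\mu)\,\mathrm{He}_k(u^\top Z)\big],$$

where $\mathrm{He}_k$ is the $k$-th Hermite polynomial. Hence $|\partial_u^kU|\le\sqrt{k!}$. In particular, $U$ is 1-Lipschitz, and the first three derivatives of $f$ are bounded by constants on every fixed ball.

**Lemma 1 (Curvature).** *If $U(0)>0$, then $\nabla^2\log U(\mu)\preceq(\Lambda(U(\mu))-1)I_d$ for all $\mu$.*

*Proof.* Put $y=U(\mu)$ and $\xi=u^\top Z$. Since $0\le\bar r\le1$,

$$\big(\bar r(Z+\mu)-\mathbf 1\{|\xi|\ge t_y\}\big)(\xi^2-t_y^2)\le0.$$

The first factor has mean zero, so $\mathbb E[\bar r(Z+\mu)\xi^2]\le y\Lambda(y)$. Therefore $\partial_u^2\log U\le\partial_u^2U/U\le\Lambda(y)-1$. ∎

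**Lemma 2 (Convexity).** *Let $y=U(0)>0$ and $\kappa'>\Lambda(y)-1$. Then the set*

$$\mathcal C=\{\mu:U(\mu)\ge y\,e^{\kappa'\|\mu\|^2/2}\}$$

*is convex.*

*Proof.* If $y=1$, then $\mathcal C=\{0\}$, so assume $y<1$. Write $q=\log U-\kappa'\|\cdot\|^2/2$, so that $\mathcal C=\{q\ge q(0)\}$. By Lemma 1, $\nabla^2q\prec0$ on an open set $\mathcal O$ containing $\{U\ge y\}$, and hence containing $\mathcal C$.

*Step 1: $\mathcal C$ is star-shaped about $0$.* Let $s_1u\in\mathcal C$, with $s_1>0$ and $\|u\|=1$. The function $G(s)=\mathbb P(|\xi+s|\ge t_y)$ is even, and $G\ge G(0)=y$. Lemma 1 in dimension one gives $(\log G)''\le\kappa'$. Thus

$$G(s_1)\le y\,e^{\kappa's_1^2/2}\le U(s_1u).\tag{2}$$

Set $\Delta(z)=\mathbb E[\bar r(Z)\mid u^\top Z=z]-\mathbf 1\{|z|\ge t_y\}$. It is nonnegative on $(-t_y,t_y)$ and nonpositive elsewhere. Moreover,

$$\mathbb E[\Delta(\xi)e^{s\xi}]=e^{s^2/2}\big(U(su)-G(s)\big).$$

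Fix $s\in(0,s_1)$. The map $x\mapsto x^{s/s_1}$ is concave and increasing. Let $a+bx$, with $b>0$, be its secant through $x=e^{\pm s_1t_y}$. Then $e^{sz}-a-be^{s_1z}$ has the same sign pattern as $\Delta(z)$, so

$$\mathbb E[\Delta(\xi)e^{s\xi}]\ge a\,\mathbb E[\Delta(\xi)]+b\,\mathbb E[\Delta(\xi)e^{s_1\xi}]\ge0.$$

Here we used $\mathbb E[\Delta(\xi)]=0$ and (2). Hence $U(su)\ge G(s)\ge y$, and the segment $[0,s_1u]$ lies in $\mathcal O$. The function $q$ is concave on this segment and both endpoints are in $\mathcal C$, so the whole segment is in $\mathcal C$.

*Step 2: convexity.* Take $\mu,\mu'\in\mathcal C$, and consider the set of $s\in[0,1]$ for which $[s\mu,s\mu']\subset\mathcal C$. It is closed and contains $0$. It is also relatively open: nearby segments lie in $\mathcal O$, and their endpoints lie in $\mathcal C$ by Step 1. Hence it contains $1$. ∎

**Lemma 3 (Shape of $f$).** *Suppose $U(0)\ge v$ and $\beta<1/\Lambda(v)$. There are constants $B,c>0$ and a compact convex set $\mathcal K\subset\{\|\theta\|\le B\}$ such that:*

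- *(a) $f\ge c$ and $\nabla^2\log f\preceq-cI_d$ on $\mathcal K$;*
- *(b) $f\le f(0)-c$ outside $\mathcal K$;*
- *(c) $\nabla^2f\preceq-cI_d$ on the ball of radius $c$ around the maximizer $\theta_*$ of $f$.*

*Proof.* The hypothesis says that $\kappa>\Lambda(v)-1$. Choose $\rho\in(0,v)$ and $\kappa'$ with $\Lambda(v-\rho)-1<\kappa'<\kappa$. The set $\mathcal C$ of Lemma 2 is convex and contains $0$. Since $U\le1$, it lies in $\{\|\mu\|^2\le2\log(1/v)/\kappa'\}$. Define

$$\mathcal K=\{\theta:\operatorname{dist}(\beta\theta,\mathcal C)\le\rho\}.$$

On $\mathcal K$ we have $U(\beta\theta)\ge v-\rho$. Then (1) and Lemma 1 give $f\ge c$ and $\nabla^2\log f\preceq-\beta^2(\kappa-\kappa')I_d$, proving (a).

Outside $\mathcal K$ we have $\beta\theta\notin\mathcal C$ and $\|\beta\theta\|>\rho$. So $f(\theta)\le f(0)e^{-(\kappa-\kappa')\rho^2/2}$, proving (b).

Finally, $f(\theta_*)\ge f(0)$ implies $\beta\theta_*\in\mathcal C$, so $\mathcal K$ contains the ball of radius $\rho/\beta$ around $\theta_*$. Claim (c) follows from

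$$\nabla^2f=f\,\nabla^2\log f+\nabla f\nabla f^\top/f,\qquad\|\nabla f(\theta)\|\le C\|\theta-\theta_*\|.\qquad∎$$

## Appendix B: Uniform Approximation

Write $\phi_{i,a}=\phi(X_i,a)$, $\phi_i=\phi_{i,A_i}$ and $\ell_i=\log w_i\le L$. Since $nK=K^{O(1)}$ and $d=K^{\delta+o(1)}$, Gaussian tail bounds show that w.h.p., for all distinct pairs $(i,a)$ and $(j,b)$,

$$d/2\le\|\phi_{i,a}\|^2\le4d,\qquad|\phi_{i,a}^\top\phi_{j,b}|\le C\sqrt{dL}.\tag{3}$$

Fix a smooth cutoff $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For $\eta\in(0,1]$, let

$$\psi(\ell)=e^{\beta\ell}\zeta(\ell-\eta L),\qquad F_\eta(\theta)=\frac1n\sum_iR_i\psi(\ell_i(\theta)).$$

Then $F_1=F$, and $|\psi^{(k)}(\ell)|\le C\min\{e^{\beta\ell},K^{\beta\eta}\}$ for $k\le3$.

**Lemma 4 (Bounded parameters).** *If $\beta\eta<\gamma$, then for every fixed $B$ and $k\in\{0,1,2\}$,*

$$\sup_{\|\theta\|\le B,\ \|u\|=1}\big|\partial_u^k(F_\eta-f)(\theta)\big|\to0\quad\text{in probability.}$$

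*Proof.* Fix $(\theta,u)$ and one sample, and drop its index. Let $Y=R\,\partial_u^k\psi(\ell(\theta))$.

*Mean.* For $j\le2$, put $Z_j=K^{-1}\sum_a(u^\top\phi_a)^je^{\theta^\top\phi_a}$. Then

$$\ell=\theta^\top\phi-\log Z_0,\qquad\partial_u\ell=u^\top\phi-\frac{Z_1}{Z_0},\qquad\partial_u^2\ell=\frac{Z_1^2}{Z_0^2}-\frac{Z_2}{Z_0}.$$

By Jensen's inequality, each $Z_j$ has bounded moments of every order. So does $1/Z_0\le\exp(-K^{-1}\sum_a\theta^\top\phi_a)$. Hence $\mathbb E[Y^4]\le C$.

Each $Z_j$ has variance $O(1/K)$. Replacing the $Z_j$ by their means turns the three displayed quantities into $\ell_\infty$, $\partial_u\ell_\infty$ and $\partial_u^2\ell_\infty$. Therefore $Y-R\,\partial_u^ke^{\beta\ell_\infty}\to0$ in probability, and also in $L^1$ by the moment bounds. All these estimates are uniform in $(\theta,u)$, so $\mathbb E[Y]-\partial_u^kf(\theta)\to0$ uniformly.

*Concentration.* Let $M=\max_a|u^\top\phi_a|$. Then $|Y|\le CK^{\beta\eta}(1+M^2)$ and $\mathbb E[e^{M^2/4}]\le\sqrt2K$. It follows that $\mathbb E[e^{|Y|/b}]\le2$ for $b=CK^{\beta\eta}L$. For $j\ge2$, Cauchy–Schwarz gives

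$$\mathbb E|Y|^j\le\big(\mathbb E[Y^4]\,\mathbb E|Y|^{2j-4}\big)^{1/2}\le C\,(j-2)!\,(2b)^{j-2}.$$

This is the moment condition of Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10). The average of $n$ copies of $Y$ therefore deviates from its mean by a fixed $\varepsilon>0$ with probability at most

$$2\exp\Big(-\frac{cn\varepsilon^2}{1+b\varepsilon}\Big)=\exp\big(-dK^{\gamma-\beta\eta+o(1)}\big).$$

*Covering.* On the event (3), the map $(\theta,u)\mapsto\partial_u^k(F_\eta-f)(\theta)$ is $K^{O(1)}$-Lipschitz. A net of $e^{O(dL)}$ points suffices, and a union bound completes the proof. ∎

**Lemma 5 (Large parameters).** *Let $\beta<\min\{1,\gamma\}$ and $\varepsilon>0$. For a sufficiently large constant $B$, w.h.p. $F(\theta)\le\varepsilon$ whenever $\|\theta\|\ge B$.*

*Proof.* Cover the unit sphere by $e^{O(dL)}$ balls of radius $K^{-3}/(4\sqrt d)$, centered on the sphere. For a center $u_0$ and one sample, set

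$$z_a=u_0^\top\phi_a,\qquad D_a=z_a-z_A-K^{-3},\qquad\bar w=\frac K{1+\sum_{a:D_a\ge0}e^{BD_a}}\le K.$$

On the event (3), $w(su)\le\bar w$ for all $s\ge B$ and all $u$ in the ball around $u_0$.

Outside an event of probability at most $K^{-2}$, the denominator of $\bar w$ is at least the rank of $z_A$ from the top. This rank is uniform on $[K]$. With $\beta'=(1+\beta)/2$, we get

$$\mathbb E[\bar w^{\beta'}]\le1+\frac1{1-\beta'}.$$

Also, $\bar w\le e^{-B}K/\#\{a:z_a\ge z_A+2\}$. The ratio $K/\#\{a:z_a\ge z_A+2\}$ converges in distribution to a finite random variable. Since $\beta'>\beta$, these two facts give $\mathbb E[\bar w^\beta]\le\varepsilon/2$ for large $B$ and all large $K$.

By the multiplicative Chernoff bound, the sample average of $\bar w^\beta$ exceeds $\varepsilon$ with probability at most $\exp(-n\varepsilon/(6K^\beta))$. As $n/K^\beta\gg dL$, a union bound over the centers proves the claim. ∎

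## Appendix C: Constructing Local Maxima

**Lemma 6.** *Let $\beta\in(0,1)$ and $V(\pi_0)\ge v$. Let $\theta_*$ be a deterministic stationary point of $f$, with norm bounded in $K$. Suppose $\nabla^2f\preceq-cI_d$ on a closed ball $\mathcal B$ of constant radius around $\theta_*$.*

- *(a) W.h.p., $F$ has a strict local maximum within $o(1)$ of $\theta_*$, of height $f(\theta_*)+o(1)$.*
- *(b) If $\beta>\gamma$, then w.h.p. $F$ has at least $\exp(cd/L^3)$ strict local maxima in $\mathcal B$, each of height at least $K^{\beta-\gamma-o(1)}$.*

*Proof.* Take $p=0$ for (a) and $p=d/(nL^4)$ for (b). Mark each sample independently with probability $p$. Let $T$ be the set of marked samples with $R_i\ge v/2$. Since $\mathbb P(R\ge v/2)\ge v/2$, in case (b) we have w.h.p.

$$\frac{vd}{4L^4}\le|T|\le\frac{2d}{L^4}.\tag{4}$$

We will find a local maximum at which exactly the samples in $T$ have $\pi_\theta(A_i\mid X_i)>1/2$.

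**A concave surrogate.** Let $\sigma$ be the sigmoid, and let

$$h_i(\theta)=\theta^\top\phi_i-\log\sum_{a\ne A_i}e^{\theta^\top\phi_{i,a}}.$$

Then $h_i$ is concave and $w_i=K\sigma(h_i)$. Define $\chi=\sigma^\beta$ on $[0,\infty)$, extended to the left by its tangent at $0$. Because

$$(\sigma^\beta)''=\beta\sigma^\beta(1-\sigma)\big(\beta(1-\sigma)-\sigma\big),$$

the function $\chi$ is concave. It is also increasing and at most $1$, and its derivative is bounded and Lipschitz.

Fix $\eta\in(0,1)$ with $\beta\eta<\gamma$. Put

$$g_i=\begin{cases}R_i\,\psi(\ell_i),&i\notin T,\\ R_iK^\beta\chi(h_i),&i\in T,\end{cases}\qquad H=\frac1n\sum_ig_i,\qquad H^{(j)}=H-\frac{g_j}n.$$

Let $\hat\theta$ and $\hat\theta^{(j)}$ maximize $H$ and $H^{(j)}$ over $\mathcal B$. We choose $\hat\theta^{(j)}$ as a function of the other samples and their marks, so it is independent of sample $j$.

Call the terms with $i\notin T$ the *bulk*. Apply Lemma 4 to the rewards $R_i\mathbf 1\{i\notin T\}$, whose limiting objective differs from $f$ by $O(p)$ up to second derivatives. Removing one bulk term changes the value, gradient and Hessian by $O(K^{\beta\eta}d/n)=o(1)$.

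Thus, w.h.p., the bulks of $H$ and of all the $H^{(j)}$ are within $o(1)$ of $f$ on $\mathcal B$, up to second derivatives. The remaining terms are concave. Hence $H$ and all the $H^{(j)}$ are strongly concave on $\mathcal B$, with a constant modulus.

**Fitting one sample.** Suppose that, for each $i$, the vector $\theta^{(i)}$ is independent of sample $i$. Then w.h.p. $|\phi_{i,a}^\top\theta^{(i)}|\le C\sqrt L\,\|\theta^{(i)}\|$ for all $i,a$. On this event and (3), whenever $\|\theta^{(i)}\|$ is bounded by a constant,

$$\ell_i(\theta^{(i)})\le C\sqrt L,\qquad h_i\Big(\theta^{(i)}+\frac{5L}d\phi_i\Big)\ge L.\tag{5}$$

Indeed, after the shift, the score of $A_i$ exceeds every other score by at least $5L/2-o(L)\ge2L$.

**Step 1: all the maximizers are near $\theta_*$.** Let $\Phi=\sum_{i\in T}\phi_i$. The vectors $\phi_i\mathbf 1\{i\in T\}$ are i.i.d. Their mean has norm at most $p$, and their mean squared norm is at most $pd$. So

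$$\mathbb E\|\Phi\|^2\le(np)^2+npd\le2d^2/L^4.$$

Consequently, $\theta_T=\theta_*+(5L/d)\Phi$ is within $o(1)$ of $\theta_*$ w.h.p.

Apply (5) with $\theta^{(i)}=\theta_*+(5L/d)\sum_{j\in T\setminus\{i\}}\phi_j$. This gives $\chi(h_i(\theta_T))\ge1-1/K$ for all $i\in T$. At $\theta_T$, the contribution of $T$ to $H$ or to any $H^{(j)}$ is therefore within $o(1)$ of its largest possible value.

Comparing each maximizer with $\theta_T$ shows that $f$ is at least $f(\theta_*)-o(1)$ there. Hence $\hat\theta$ and all the $\hat\theta^{(j)}$ lie within $o(1)$ of $\theta_*$. In particular, they are interior stationary points of their objectives.

**Step 2: samples outside $T$ are not truncated.** For $j\notin T$, strong concavity gives

$$\|\hat\theta-\hat\theta^{(j)}\|\le\frac Cn\|\nabla g_j(\hat\theta)\|\le\frac{CK^{\beta\eta}\sqrt d}n.$$

By (3), $\ell_j$ is $4\sqrt d$-Lipschitz. Together with (5), this yields

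$$\ell_j(\hat\theta)\le C\sqrt L+o(1)<\eta L.$$

**Step 3: samples in $T$ are fitted.** This step is needed only for (b). For $j\in T$, let $\theta'=\hat\theta^{(j)}+(5L/d)\phi_j$, which lies in $\mathcal B$. By (5), $\chi(h_j(\theta'))\ge1-1/K$.

Since $\nabla H^{(j)}(\hat\theta^{(j)})=0$, the loss in $H^{(j)}$ along this move is of second order. The bulk contributes $O(L^2/d)$. For $i\in T\setminus\{j\}$, (3) shows that each score moves by $O(L^{3/2}/\sqrt d)$, so term $i$ contributes $O(K^\beta L^3/(nd))$. By (4) and $\beta>\gamma$, the total loss is

$$O\Big(\frac{L^2}d+\frac{K^\beta}{nL}\Big)=o\Big(\frac{K^\beta}n\Big).$$

Now $H(\hat\theta)\ge H(\theta')$ and $H^{(j)}(\hat\theta)\le H^{(j)}(\hat\theta^{(j)})$. These imply $g_j(\hat\theta)\ge K^\beta(R_j-o(1))$. As $R_j\ge v/2$, we get $\chi(h_j(\hat\theta))\ge1-o(1)$. Hence $h_j(\hat\theta)>0$.

**Step 4: counting.** By Steps 2 and 3, $H=F$ in a neighborhood of $\hat\theta$. So $\hat\theta$ is a strict local maximum of $F$, and

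$$T=\{i:\pi_{\hat\theta}(A_i\mid X_i)>1/2\}.$$

For $p=0$, we have $F(\hat\theta)=F_\eta(\hat\theta)=f(\theta_*)+o(1)$, which proves (a).

In case (b), (4) gives

$$F(\hat\theta)\ge\frac{v|T|}{2n}\Big(\frac K2\Big)^\beta\ge K^{\beta-\gamma-o(1)}.$$

The construction, including (4), succeeds w.h.p. over the data and the marks jointly. By Markov's inequality, w.h.p. over the data it succeeds with conditional probability at least $1/2$.

Given the data, any particular set $T_0$ satisfying (4) occurs with probability at most $p^{|T_0|}\le e^{-cd/L^3}$. So at least $e^{cd/L^3}/2$ different sets succeed. Since $\hat\theta$ determines $T$, they give different local maxima. ∎

## Appendix D: Proof of Theorem 1

**Part 1.** Take $\mathcal K$ and $B$ from Lemma 3. Enlarge $B$ so that Lemma 5 holds with $\varepsilon=v/2$, and apply Lemma 4 with $\eta=1$.

W.h.p., $F<F(0)$ outside $\mathcal K$, and $\log F$ is strongly concave on $\mathcal K$ with a constant modulus. Thus $\mathcal S$ is a superlevel set of a strongly concave function on a compact convex set. It is compact and convex, and its only stationary point is the global maximizer.

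On a neighborhood of $\mathcal K$ of constant width, $F$ is bounded below and its first two derivatives are bounded. A small constant gradient step on $\log F$ therefore increases it by at least a constant times $\|\nabla\log F\|^2$. The iterates stay in $\mathcal S$, and strong concavity gives the linear rate.

**Part 2.** For a small $s>0$, let the reward be $\mathbf 1\{|e_1^\top\phi(x,a)-s|\ge t_v\}$, where $e_1$ is the first coordinate vector. Write

$$G(z)=\mathbb P(|\xi+z|\ge t_v),\qquad q(z)=\log G(z)-\kappa z^2/2.$$

Then $V(\pi_0)=G(s)\ge v$. With $z=\beta\theta_1-s$, formula (1) becomes

$$\log f(\theta)=q(z)-\kappa sz-\frac{\kappa s^2}2-\frac{\kappa\beta^2}2\sum_{k\ge2}\theta_k^2.$$

The function $q$ is even and satisfies $q(z)\le-\kappa z^2/2$. Moreover, $q''(0)=\Lambda(v)-1/\beta>0$, so $\max q>q(0)$.

For small $s$, the function $q(z)-\kappa sz$ therefore attains its maxima over the two half-lines at points $z_-<0<z_+$. Both values exceed the value at $z=-s$, which corresponds to $\theta=0$. The value at $z_+$ is strictly below the value at $-z_+$, and hence below the value at $z_-$.

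By Sard's theorem, we may choose $\kappa s$ to be a regular value of $q'$. Then $q''(z_\pm)<0$. Apply Lemma 6(a) at the two corresponding local maxima of $f$. Since $F(0)=f(0)+o(1)$ w.h.p., both resulting maxima lie in $\mathcal S$, and their heights differ by a positive constant up to $o(1)$.

**Part 3.** By Lemma 3(c), Lemma 6(b) applies at the maximizer of $f$. The resulting heights tend to infinity while $F(0)\le1$, so all these maxima lie in $\mathcal S$.

**The threshold.** Parts 2 and 3 cover every $\beta>\beta_*$ except $\beta=1/\Lambda(v)>\gamma$. In that case, apply part 3 with a slightly larger $v$. ∎

## Appendix E: Proofs of the Propositions

**Proof of Proposition 1.** Take features $(1,0,-M)$ and mean rewards $(1,0,\varepsilon)$. Then $\mathbb E[F]=3^{\beta-1}Q$, where

$$Q(\theta)=\pi_\theta(1)^\beta+\varepsilon\,\pi_\theta(3)^\beta,\qquad\lim_{\theta\to\infty}Q(\theta)=1.$$

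As $M\to\infty$, $Q(z/M)$ converges locally uniformly in $z$ to

$$2^{-\beta}(1-y)^\beta+\varepsilon y^\beta,\qquad y=\frac{e^{-z}}{2+e^{-z}}.$$

This is strictly concave in $y$. It is maximized where $y/(1-y)=(2^\beta\varepsilon)^{1/(1-\beta)}$, and its maximum is

$$\big(2^{-\beta/(1-\beta)}+\varepsilon^{1/(1-\beta)}\big)^{1-\beta}.$$

For small $\varepsilon>0$, this maximum is below $1$ and is not attained at $z=0$. So, for large $M$, $Q$ has a local maximum of height strictly between $Q(0)$ and $1$. It is strict because $Q$ is a nonconstant analytic function of one variable. ∎

**Proof of Proposition 2.** Work in the plane of the first two coordinates; the other coordinates vanish at all the maximizers below. Let $a,b$ be unit vectors with $a^\top b=-1/2$. The click probability is $1$ on the unit disc around $ta$, is $1/2$ on the unit disc around $tb$, and is $0$ elsewhere.

As $t\to\infty$, we have $\log(1/v)\sim t^2/2$. For bounded $x$,

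$$U(tx)=v^{D(x)^2+o(1)},\qquad D(x)=\min\{\|x-a\|,\|x-b\|\}.$$

For every $x$ with $tD(x)\ge1$, we also have $U(tx)\le e^{-(tD(x)-1)^2/2}$.

*PWLL.* The limiting maximizer is $\mathbb E[g(R)\phi]/\mathbb E[g(R)]$. Since $R$ is binary and $\mathbb E[\phi]=0$, this is a multiple of $\mathbb E[R\phi]$. By symmetry, it is a multiple of $2a+b$. The line spanned by $2a+b$ is at distance $1/2$ from $a$ and $1$ from $b$. This proves the second claim.

*Exponential smoothing.* Take $\beta=0.9/t^2$, so that $\beta\Lambda(v)\to0.9$. Locally uniformly in $x$,

$$\frac{f(tx)}v\to\Big(\tfrac23e^{0.9\,x^\top a}+\tfrac13e^{0.9\,x^\top b}\Big)e^{-0.45\|x\|^2}.$$

The logarithm of this limit is strictly concave. Its maximizer is $x_*=\frac{1+m}2a+\frac{1-m}2b\ne0$, where

$$m=\tanh\big(0.675\,m+\tfrac12\log2\big).$$

The right side is a contraction in $m$ and exceeds $0.65$ at $m=0.64$. So $m>0.64$.

For large $t$, $f$ thus has a local maximum at $t(x_*+o(1))$, with height above $f(0)$. By Lemma 3, it is the global maximizer. Finally,

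$$D(x_*)^2\le\|x_*-a\|^2=\tfrac34(1-m)^2<0.098,$$

which gives $U(\theta_*)\ge v^{1/10}$ for large $t$. ∎
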